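# The Approximation Limit for the Gain of Clustered Discriminant Regression with Bounded Cluster Sizes

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustered discriminant regression (CDR) selects $K$ disjoint clusters of variables and fits a ridge regression to the class labels on each. Shen, Xie and Kong solve it greedily and bound the error through $\beta$, the largest ratio of a sparse eigenvalue to the ridge penalty. We ask what fraction of the optimal gain can be guaranteed in terms of $\beta$, where the gain is the decrease of the CDR objective from the empty clustering. The greedy algorithm cannot guarantee more than $1/(1+\beta)$. We prove that guaranteeing $\ln(1+\beta)/\beta+\varepsilon$ is NP-hard for all $\beta,\varepsilon>0$, even when cluster sizes are bounded by a constant depending on $\beta$ and $\varepsilon$. Conversely, for every constant bound on the sizes, a randomized polynomial-time algorithm obtains $\ln(1+(1-1/e)\beta)/\beta-\varepsilon$ in expectation. Unless NP = RP, the approximation threshold for bounded clusters is therefore $(1+o(1))(\ln\beta)/\beta$ as $\beta\to\infty$. If, in addition, the clusters share their penalty and size bound and their number is unrestricted, the threshold is exactly $\ln(1+\beta)/\beta$ for every $\beta$.**

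***Note to Practitioners*—The clusters in CDR compete for variables. An exact best-subset solver, applied to one cluster after another, does not resolve this competition. For small clusters and weak regularization, coordinating them through a linear program improves the worst-case gain by a logarithmic factor. The results concern the training objective and make no claim about test accuracy.**

***Index Terms*—Clustered discriminant regression, Variable selection, Hardness of approximation, Configuration linear program, Greedy algorithm.**

## NOMENCLATURE

| | |
|---|---|
| $N,P,K,L$ | Numbers of samples, variables, clusters and classes |
| $\mathbf X,\mathbf Y$ | $N\times P$ data matrix and $N\times L$ class indicator matrix |
| $\mathbf X_G$ | Columns of $\mathbf X$ indexed by $G$ |
| $\lambda_j,g_j$ | Penalty and size bound of cluster $j$, with $g=\max_jg_j$ |
| $\theta_g$ | Largest eigenvalue of $\mathbf X_G^\top\mathbf X_G$ over $\lvert G\rvert\le g$ |
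| $R_j(G),R^*$ | Gain of $G$ as cluster $j$, and optimal total gain |
| $\mathbf 1_G$ | Indicator vector of $G$ |
| $\lVert\cdot\rVert$ | Euclidean or spectral norm |
| $\langle\cdot,\cdot\rangle,\lVert\cdot\rVert_F$ | Frobenius inner product and norm |
| $(x)_+$ | $\max\{x,0\}$ |

## I. Introduction

Discriminant regression extracts at most $L$ features, however many variables are available. To obtain more, Shen, Xie and Kong [1] run a separate ridge regression on each of several disjoint clusters of variables. Their CDR problem is

$$v^*=\min_{\substack{G_1,\dots,G_K\text{ disjoint}\\ |G_j|\le g_j}}\ \sum_{j=1}^K\min_{\mathbf W}\Big\{\frac1N\|\mathbf Y-\mathbf X_{G_j}\mathbf W\|_F^2+\lambda_j\|\mathbf W\|_F^2\Big\}.\tag{1}$$

Call an instance *$\beta$-conditioned* if $\theta_{g_j}\le\beta N\lambda_j$ for all $j$. In the algorithm of [1], the clusters take turns adding the best remaining variable. Its analysis bounds how far the objective falls below $v^0=K\|\mathbf Y\|_F^2/N$, the value of the empty clustering, and then applies $v^*\ge v^0/(1+\beta)$.

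The factor $1+\beta$ holds even if nothing is selected, so the contribution of an algorithm lies in the decrease from $v^0$. We call this decrease the *gain*. Put $\mathbf B_G=\mathbf X_G^\top\mathbf Y/N$ and $\mathbf Q_{j,G}=\mathbf X_G^\top\mathbf X_G/N+\lambda_j\mathbf I$. The gain of a clustering is $\sum_jR_j(G_j)$, where

$$R_j(G)=\max_{\mathbf W}\big\{2\langle\mathbf B_G,\mathbf W\rangle-\langle\mathbf W,\mathbf Q_{j,G}\mathbf W\rangle\big\}=\mathrm{Tr}\big(\mathbf B_G^\top\mathbf Q_{j,G}^{-1}\mathbf B_G\big).\tag{2}$$

For centered data and balanced classes, $R_j$ is proportional to the regularized Fisher trace criterion. An algorithm has *ratio* $\alpha$ if its expected gain is at least $\alpha R^*$, where $R^*=v^0-v^*$. Equivalently, its expected objective is at most $\alpha v^*+(1-\alpha)v^0$. All ratios below refer to the gain, and none to the quotient $v/v^*$.

The aim of this paper is to find how large $\alpha$ can be when clusters have bounded size. A single cluster can then be optimized by enumeration, which isolates the new ingredient of (1), disjointness. Define

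$$\rho(\beta)=\frac{\ln(1+\beta)}{\beta},\qquad \rho_c(\beta)=\frac{\ln\big(1+(1-e^{-c})\beta\big)}{\beta}.$$

There are two contributions.

(i) Ratio $\rho(\beta)+\varepsilon$ is NP-hard for a constant cluster size $g=g(\beta,\varepsilon)$. This holds with two balanced classes and a common penalty, even if the algorithm may output any number of clusters.

(ii) For every constant $g$, ratio $\rho_1(\beta)-\varepsilon$ is attained in randomized polynomial time, which matches (i) asymptotically as $\beta\to\infty$. For identical clusters whose number is unrestricted, ratio $\rho(\beta)-\varepsilon$ is attained, which matches (i) for every $\beta$.

Section II reviews earlier work. Section III gives the hard instances and Section IV the algorithm. Section V shows that two greedy methods miss the logarithmic factor, and Section VI concludes. Proofs are in the appendices.

## II. Research Background

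### A. Variable Selection for One Cluster

For $K=L=1$, problem (1) is sparse ridge regression. Xie and Deng [2] gave the greedy analysis that [1] extends, and Yi and Li [3] recently obtained guarantees by sparsifying a convex relaxation. For explained variance, Das and Kempe [4] bound forward selection through sparse eigenvalues, and Thiery and Ward [5] treat matroid constraints. For a ridge Gram matrix with condition number $1+\beta$, these two bounds have order $1/\beta$ and $1/\beta^2$.

Foster, Karloff and Thaler [6] proved strong hardness results for variable selection. Lin, Mirrokni and Woodruff [7] proved a condition-number barrier under a small-set expansion hypothesis. Such results require the sparsity to grow with the input.

### B. Allocation of Disjoint Sets

Maximizing the gain is a welfare problem in which clusters are bidders and variables are items. The configuration linear program gives constant ratios for submodular bidders [8], [9], but $R_j$ need not even be subadditive. Set packing algorithms [10] give ratios of order $1/g$.

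Roughgarden, Talgam-Cohen and Vondrák [11] study valuations that are pointwise close to a tractable class. Their observation on nearly additive valuations applies here. For $|G|\le g_j$,

$$\lambda_j\mathbf I\preceq\mathbf Q_{j,G}\preceq(1+\beta)\lambda_j\mathbf I,\tag{3}$$

so $R_j(G)$ is within a factor $1+\beta$ of the additive function $\|\mathbf B_G\|_F^2/\lambda_j$. Maximizing the sum of these functions is a transportation problem, and it gives ratio $1/(1+\beta)$.

Several tools below are borrowed. The reduction starts from Feige's coverage instances [12], whose whole coverage curve was exploited in [13], [14]. Natarajan and Wu [15] used a Laplacian as a Gram matrix to prove hardness for restricted isometry. The rounding uses the random-order contention rule of Lee and Singla [16].

### C. Research Gap Identification

To our knowledge, the available ratios that do not deteriorate with $g$ are all $O(1/\beta)$, and no lower bound in terms of $\beta$ was known for bounded clusters. We show that the correct order is $(\ln\beta)/\beta$ and identify its leading constant.

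## III. Proposed Construction

### A. Two-Class Designs

Take $\boldsymbol\mu\in\mathbb R^P$ and $\mathbf Z\in\mathbb R^{n\times P}$, and put $\boldsymbol\Sigma=\mathbf Z^\top\mathbf Z/n$. For each row $\mathbf z$ of $\mathbf Z$ and signs $\sigma,\sigma'\in\{\pm1\}$, create the sample $\sigma\boldsymbol\mu^\top+\sigma'\mathbf z$ in class $\sigma$. This gives $N=4n$ centered samples in two balanced classes, with

$$\mathbf X^\top\mathbf X/N=\boldsymbol\mu\boldsymbol\mu^\top+\boldsymbol\Sigma,\qquad \mathbf X^\top\mathbf Y/N=\tfrac12[\boldsymbol\mu,-\boldsymbol\mu].$$

With a common penalty $\lambda$, we drop the index of $R_j$. The Sherman–Morrison formula gives

$$R(G)=\frac{u(G)}{2(1+u(G))},\qquad u(G)=\boldsymbol\mu_G^\top(\lambda\mathbf I+\boldsymbol\Sigma_G)^{-1}\boldsymbol\mu_G,\tag{4}$$

where a subscript $G$ on a square matrix denotes the principal submatrix. Moreover,

$$\theta_g/N\le\max_{|G|\le g}\|\boldsymbol\mu_G\|^2+\|\boldsymbol\Sigma\|.\tag{5}$$

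### B. The Lower Bound

We use Feige's theorem [12] in the form recorded in [14, Sec. 2].

**Fact 1.** *For all $c_0,\eta>0$ there are constants $s$ and $D\ge2$ for which the following problem is NP-hard. The input is a family of $s$-element subsets of a universe of size $ks$, with each element in at most $D$ sets. One must distinguish between two cases:*

- *some $k$ sets partition the universe;*
- *for every $\ell\le c_0k$, any $\ell$ sets cover at most a fraction $1-(1-1/k)^\ell+\eta$ of it.*

The bound $D$ is read off from the construction in [12]. An element is attached to one random string of a verifier with constantly many provers. It lies only in sets indexed by the constantly many answers to the questions asked on that string.

The reduction also needs intersections that are small compared with $1/D$.

**Lemma 1.** *For every $\eta\in(0,1)$ there are constants $g,D$ for which the following problem is NP-hard. The input is a family $\mathcal F$ of $g$-element subsets of $[Kg]$. Each element lies in at most $D$ sets, and any two sets share at most $\omega g$ elements, where $\omega=\eta^5/(4D^6)$. One must distinguish between two cases:*

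- *YES: some $K$ sets partition $[Kg]$;*
- *NO: for every $\ell\ge0$, any $\ell$ sets cover at most $(1-e^{-\ell/K}+2\eta)Kg$ elements.*

*Proof:* Appendix A. ∎

**Theorem 1.** *For all $\beta,\varepsilon>0$ there is a constant $g$ for which the following problem is NP-hard. The input is a rational $V>0$ and a rational $\beta$-conditioned instance of (1) with centered data, two balanced classes, a common penalty, $g_j=g$ for all $j$, and $P\ge N+Kg$. One must distinguish between two cases:*

*(a) $R^*\ge V$;*

*(b) every family of disjoint clusters of size at most $g$, however many there are, has total gain less than $(\rho(\beta)+\varepsilon)V$.*

*Proof:* Appendix B. ∎

The condition $P\ge N+Kg$ is the one assumed in the guarantees of [1].

In the construction, variables are the elements of Lemma 1. They all carry the same signal, and their noise nearly cancels when summed over a set of $\mathcal F$. If a cluster holds only a fraction $p$ of such a set, each of those variables delivers about $1/(1+\beta(1-p))$ of its full value. The most favorable distribution of $p$ allowed by the NO case is uniform on $[0,1]$, and

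$$\int_0^1\frac{dp}{1+\beta(1-p)}=\rho(\beta).$$

## IV. Proposed Rounding Algorithm

Introduce a variable $x_{jS}\ge0$ for each cluster $j$ and each $S\subseteq[P]$ with $|S|\le g_j$. The configuration program is

$$\max\ \sum_{j,S}x_{jS}R_j(S)\quad\text{subject to}\quad\sum_Sx_{jS}=1\ \ \forall j,\qquad\sum_j\sum_{S\ni i}x_{jS}\le1\ \ \forall i.\tag{6}$$

Its value is at least $R^*$, and it has polynomial size for constant $g$.

**Algorithm 1** Rounding with $c$ passes

**Input:** an instance of (1) and an integer $c\ge1$.
**Output:** disjoint sets $G_{jk}$ with $|G_{jk}|\le g_j$, for $j\in[K]$ and $k\in[c]$.

1. Solve (6) and put $\delta_{ij}=\sum_{S\ni i}x_{jS}$.
2. Independently for each pair $(j,k)$, draw a set $S_{jk}$ with probabilities $x_{jS}$ and an independent uniform $t_{jk}\in[0,1]$.
3. Let $(j,k)$ request each $i\in S_{jk}$ independently with probability $e^{-\delta_{ij}t_{jk}}$.
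4. Put each requested variable in the set $G_{jk}$ of its requester with the smallest time $k-1+t_{jk}$.

For $c=1$ the output is feasible for (1). The analysis rests on the following lemma, which shows that the loss in the hard instances is the worst possible.

**Lemma 2.** *In a $\beta$-conditioned instance, let $|S|\le g_j$. Let $T$ be a random subset of $S$, with arbitrary dependence, such that $\Pr[i\in T]\ge p$ for every $i\in S$. Then*

$$\mathbb E\,R_j(T)\ge\frac{p}{1+\beta(1-p)}\,R_j(S).$$

*Proof:* Appendix C. ∎

**Theorem 2.** *On every $\beta$-conditioned instance, with arbitrary $K,L,\lambda_j,g_j$, Algorithm 1 satisfies*

$$\mathbb E\sum_{j,k}R_j(G_{jk})\ge\rho_c(\beta)R^*.$$

*For fixed $g,c$ and $\varepsilon>0$, it can be implemented on rational inputs in polynomial time, with a loss of at most $\varepsilon R^*$.*

*Proof:* Appendix C. ∎

Call $\alpha$ *attainable* if, for every constant $g$, some randomized polynomial-time algorithm has ratio $\alpha$ on all $\beta$-conditioned instances with size bounds at most $g$. Let $\alpha^*(\beta)$ be the supremum of the attainable ratios.

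**Corollary 1.** *Assume NP $\ne$ RP.*

*(i) For every $\beta>0$,*

$$\max\Big\{0.7\rho(\beta),\ \rho(\beta)-\frac{0.46}{\beta}\Big\}\le\alpha^*(\beta)\le\rho(\beta).$$

*In particular, $\alpha^*(\beta)=(1+o(1))(\ln\beta)/\beta$ as $\beta\to\infty$.*

*(ii) For instances with a common penalty, a common size bound and an unrestricted number of clusters ($K=P$, empty clusters allowed), the corresponding supremum equals $\rho(\beta)$ for every $\beta>0$.*

*Proof:* Appendix D. ∎

## V. Worst-Case Studies

Both examples use the design of Section III-A with $\lambda=1$ and $g_j=g\ge2$. Zero columns can be appended to ensure $P\ge N+Kg$.

### A. The Greedy Algorithm of [1]

Take $a>0$ small and put $z=\beta-ga^2$. Create $K$ blocks of $g$ variables with $\mu_i=a$. Let $\boldsymbol\Sigma$ equal $z(\mathbf I-\mathbf 1\mathbf 1^\top/g)$ on each block and zero elsewhere. Add $Kg$ decoy variables with $\mu_i^2=da^2$, where

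$$\frac1{1+z(1-1/g)}<d\le1.$$

By (5), the instance is $\beta$-conditioned.

Suppose a cluster contains only decoys. Another decoy raises $u$ by $da^2$, whereas a block variable raises it by only $a^2/(1+z(1-1/g))$. Since $R$ increases with $u$, the greedy algorithm selects only decoys and ends with $u=dga^2$ in each cluster.

A whole block has $u=ga^2$, so the greedy ratio is at most $d(1+ga^2)$. For large $g$, small $ga^2$ and $d$ near its lower limit, this is below $1/(1+\beta)+\varepsilon$.

### B. Exact Selection, One Cluster at a Time

Let $K=g$ and $\boldsymbol\Sigma=\mathbf 0$, and take $g$ variables with $\mu_i^2=\beta/g$. The best first cluster takes all of them and gains $\beta/(2(1+\beta))$, leaving nothing for the others. Placing one variable in each cluster gains $\beta/(2(1+\beta/g))$. The ratio is at most $(1+\beta/g)/(1+\beta)$.

Neither method therefore guarantees more than $1/(1+\beta)$. Table I evaluates the formulas.

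TABLE I. Worst-case fraction of the optimal gain

| $\beta$ | Greedy, at most | Algorithm 1, $K$ clusters | Algorithm 1, $3K$ clusters | Limit $\rho(\beta)$ |
|---|---|---|---|---|
| 1 | 0.500 | 0.490 | 0.668 | 0.693 |
| 10 | 0.0909 | 0.199 | 0.235 | 0.240 |
| 100 | 0.00990 | 0.0416 | 0.0456 | 0.0462 |
| 1000 | 0.00100 | 0.00645 | 0.00686 | 0.00691 |

## VI. Conclusion

For bounded clusters and large $\beta$, the gain ratio $1/(1+\beta)$ can be improved by a factor $(1+o(1))\ln\beta$, and by no more unless NP = RP. When the clusters are identical and their number is unrestricted, the threshold is exactly $\ln(1+\beta)/\beta$.

Two questions remain. For prescribed $K$ and finite $\beta$, the bounds of Corollary 1(i) do not coincide, and we do not know whether they can be closed at $\rho(\beta)$. Also, the constant $g$ in Theorem 1 is large, so better ratios are not excluded for a particular small cluster size.

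## Appendix A: Proof of Lemma 1

Apply Fact 1 with $c_0=\ln(1/\eta)$. Instances with $k<c_0/\eta$ have constant size, so assume $k\ge c_0/\eta$. For $\ell\le c_0k$,

$$e^{-\ell/k}-(1-1/k)^\ell\le\ell/(2k^2)\le\eta.$$

For $\ell>c_0k$ we have $e^{-\ell/k}\le\eta$. In the second case of Fact 1, any $\ell$ sets therefore cover at most a fraction $1-e^{-\ell/k}+2\eta$, for all $\ell$.

Let $r=\lceil1/\omega\rceil$. For each element $v$, fix an injection $\pi_v$ from the sets containing $v$ into $[D]$. The new elements are the pairs $(v,\mathbf y)$ with $\mathbf y\in[r]^D$. Each old set $F$ gives $r$ new sets

$$F^{(b)}=\{(v,\mathbf y):v\in F,\ y_{\pi_v(F)}=b\},\qquad b\in[r].$$

Put $g=sr^{D-1}$ and $K=kr$. The new universe has $Kg$ elements, each in at most $D$ sets, and each new set has size $g$. Copies of one old set are disjoint. Copies of different old sets share at most $sr^{D-2}\le\omega g$ elements.

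If $k$ old sets form a partition, so do their $K$ copies.

In the second case, choose any $\ell$ new sets, and let $\xi_F$ be the fraction of the copies of $F$ that are chosen. Among the new elements above $v$, the covered fraction is $1-\prod_{F\ni v}(1-\xi_F)$. The overall covered fraction thus equals the expected fraction of the old universe covered when each $F$ is picked independently with probability $\xi_F$. The number $J$ of picked sets has mean $\ell/r$. By Jensen's inequality, the covered fraction is at most

$$\mathbb E\,[1-e^{-J/k}+2\eta]\le1-e^{-\ell/K}+2\eta.\qquad∎$$

## Appendix B: Proof of Theorem 1

Fix a small rational $\eta>0$ and a rational $z\in[\beta-2\eta,\beta-\eta]$, with $z>0$ and $3\eta z<1$. Take an instance of Lemma 1 and put $n=Kg$.

**Step 1: The instance.** Let $\mathbf A$ be the $n\times|\mathcal F|$ incidence matrix, and put

$$\mathbf M=\frac1g\mathbf A\mathbf A^\top=\frac1g\sum_{F\in\mathcal F}\mathbf 1_F\mathbf 1_F^\top.$$

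The row sums of $\mathbf A$ are at most $D$ and its column sums equal $g$. Hence $\|\mathbf A\|^2\le Dg$ and $\mathbf 0\preceq\mathbf M\preceq D\mathbf I$.

By the Weierstrass theorem, some polynomial $q$ with rational coefficients is within $\eta/4$ of $(1-\eta/4)\sqrt{(1-x)_+}$ on $[0,D]$. It depends only on $\eta$ and $D$. On that interval, $q(x)^2\le1$ and $|q(x)^2-(1-x)_+|\le\eta$. Put $\mathbf Z=q(\mathbf M)$ and $\mathbf H=\mathbf Z^2$. The spectral theorem gives

$$\mathbf 0\preceq\mathbf H\preceq\mathbf I,\qquad(1-\eta)\mathbf I-\mathbf M\preceq\mathbf H\preceq|\mathbf I-\mathbf M|+\eta\mathbf I,\tag{7}$$

where $|\cdot|$ is the spectral absolute value.

Use the design of Section III-A with this $\mathbf Z$, with $\lambda=1/(zn)$, and with $\boldsymbol\mu=a\mathbf 1$ for $a=1/\lceil gzn/\eta\rceil$. Then $\boldsymbol\Sigma=\lambda z\mathbf H$ and $m:=ga^2/\lambda\le\eta$. By (5), $\theta_g/(N\lambda)\le m+z\le\beta$.

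Append $N$ zero columns, so that $P=N+Kg$. They change neither $\theta_g$ nor any gain, and we ignore them from now on. The instance is rational and is computed in polynomial time.

For $|G|\le g$, define

$$w(G)=\mathbf 1^\top(\mathbf I+z\mathbf H_G)^{-1}\mathbf 1\le|G|.$$

Then $u(G)=mw(G)/g\le m$, and (4) gives

$$\frac{m\,w(G)}{2g(1+m)}\le R(G)\le\frac{m\,w(G)}{2g}.\tag{8}$$

**Step 2: The YES case.** Fix $F\in\mathcal F$. We have $(\mathbf M-\mathbf I)\mathbf 1_F=\mathbf A\mathbf b$, where $b_F=0$ and $b_{F'}=|F\cap F'|/g$ for $F'\ne F$. The entries of $\mathbf b$ are at most $\omega$ and sum to at most $D$. Thus $\|\mathbf b\|^2\le\omega D$, and

$$\|(\mathbf M-\mathbf I)\mathbf 1_F\|^2\le\omega D^2g\le\eta^2g.$$

By (7) and the Cauchy–Schwarz inequality, $\mathbf 1_F^\top\mathbf H\mathbf 1_F\le2\eta g$. A second use of Cauchy–Schwarz gives

$$w(F)\ge\frac{g^2}{\mathbf 1^\top(\mathbf I+z\mathbf H_F)\mathbf 1}\ge\frac g{1+2\eta z}.$$

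By (8), the $K$ sets of the partition have total gain at least

$$V:=\frac{Km}{2(1+m)(1+2\eta z)}.\tag{9}$$

**Step 3: Splitting an arbitrary cluster into pieces.** Let $|G|\le g$. Call $F$ *heavy* if $|F\cap G|>\eta g/D$, and *light* otherwise. Since $\sum_F|F\cap G|\le Dg$, there are at most $h=D^2/\eta$ heavy sets.

The light sets contribute to $\mathbf M_G$ a symmetric nonnegative matrix with row sums at most $D\cdot\eta/D=\eta$. Its norm is therefore at most $\eta$.

For heavy $F$, let the *piece* $C_F$ consist of the elements of $F\cap G$ lying in no other heavy set. The pieces are disjoint, and $|(F\cap G)\setminus C_F|\le h\omega g$. Using $\mathbf x\mathbf x^\top-\mathbf y\mathbf y^\top=\mathbf x(\mathbf x-\mathbf y)^\top+(\mathbf x-\mathbf y)\mathbf y^\top$, we get

$$\frac1g\big\|\mathbf 1_{F\cap G}\mathbf 1_{F\cap G}^\top-\mathbf 1_{C_F}\mathbf 1_{C_F}^\top\big\|\le2\sqrt{h\omega}.$$

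These errors sum to at most $2h\sqrt{h\omega}=\eta$. With $C$ ranging over the pieces of $G$, it follows that

$$\mathbf M_G\preceq\frac1g\sum_C\mathbf 1_C\mathbf 1_C^\top+2\eta\mathbf I.$$

Put $\mathbf Q_0=(1+z)\mathbf I-(z/g)\sum_C\mathbf 1_C\mathbf 1_C^\top$. For a nonempty piece $C$, the vector $\mathbf 1_C$ is an eigenvector of $\mathbf Q_0$ with eigenvalue $1+z(1-p_C)$, where $p_C=|C|/g\le1$. All other eigenvalues equal $1+z$. Hence $\mathbf Q_0\succeq\mathbf I$, and (7) yields

$$\mathbf I+z\mathbf H_G\succeq\mathbf Q_0-3\eta z\mathbf I\succeq(1-3\eta z)\mathbf Q_0.$$

Define $f(p)=1/(1+z(1-p))$ and $\psi(p)=p\,(f(p)-f(0))$. Inverting the last inequality gives

$$(1-3\eta z)\,w(G)\le\mathbf 1^\top\mathbf Q_0^{-1}\mathbf 1=|G|f(0)+g\sum_C\psi(p_C).\tag{10}$$

**Step 4: The NO case.** Take any family of disjoint clusters of size at most $g$, and let $C$ now range over the pieces of all of them. These pieces are disjoint, and each lies inside a set of $\mathcal F$.

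Fix $t\in(0,1]$, and let $\ell$ be the number of pieces with $p_C>t$. At most $\ell$ sets of $\mathcal F$ cover these pieces, so the NO condition gives

$$\sum_C(p_C-t)_+\le K\big(1-e^{-\ell/K}-t\ell/K+2\eta\big).$$

The maximum of $1-e^{-y}-ty$ over $y\ge0$ is $1-t+t\ln t=\int_0^1(p-t)_+\,dp/p$. Therefore

$$\sum_C(p_C-t)_+\le K\Big(\int_0^1(p-t)_+\frac{dp}p+2\eta\Big).\tag{11}$$

On $[0,1]$ we have $\psi''=2f'+pf''\ge0$. Also $\psi(0)=\psi'(0)=0$ and $\psi'(1)\le1+z$. Thus $\psi(p)=\int_0^1(p-t)_+\psi''(t)\,dt$. Multiplying (11) by $\psi''(t)$ and integrating over $t$ gives

$$\sum_C\psi(p_C)\le K\Big(\int_0^1\frac{\psi(p)}p\,dp+2\eta(1+z)\Big)=K\big(\rho(z)-f(0)+2\eta(1+z)\big).$$

The clusters contain at most $Kg$ variables in total. Summing (10) over them, we obtain

$$\sum_Gw(G)\le Kg\,\frac{\rho(z)+2\eta(1+z)}{1-3\eta z}.$$

Together with (8) and (9), this gives

$$\frac1V\sum_GR(G)\le(1+m)(1+2\eta z)\,\frac{\rho(z)+2\eta(1+z)}{1-3\eta z}.\tag{12}$$

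As $\eta\to0$, we have $m\to0$ and $z\to\beta$, so the right side tends to $\rho(\beta)$, uniformly over the input. A sufficiently small $\eta=\eta(\beta,\varepsilon)$ gives (b). ∎

*Remark.* The exact constant uses a weak signal, but the order of the bound does not. For $\beta>1$, choose $a$ so that $m$ is just below $1$, and take $z$ just below $\beta-1$. By (9), each YES cluster then gains nearly $1/4$, which is half of the supremum allowed by (4). The ratio in (12) is still at most $2\rho(\beta-1)+\varepsilon$.

## Appendix C: Proofs of Lemma 2 and Theorem 2

*Proof of Lemma 2.* By (2), $R_j$ is monotone under inclusion. After discarding elements of $T$ at random, we may assume $\Pr[i\in T]=p$ for every $i\in S$.

Write $\mathbf Q=\mathbf Q_{j,S}$, $\mathbf W=\mathbf Q^{-1}\mathbf B_S$ and $R=R_j(S)$. By (3),

$$R=\langle\mathbf B_S,\mathbf W\rangle=\langle\mathbf W,\mathbf Q\mathbf W\rangle\ge\lambda_j\|\mathbf W\|_F^2.$$

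Let $\mathbf W_T$ be $\mathbf W$ with the rows outside $T$ set to zero, and put $\boldsymbol\Delta=\mathbf W_T-p\mathbf W$. Then $\mathbb E\boldsymbol\Delta=\mathbf 0$ and $\mathbb E\|\boldsymbol\Delta\|_F^2=p(1-p)\|\mathbf W\|_F^2$. Both identities use only the marginals of $T$. By (3) again,

$$\mathbb E\langle\mathbf W_T,\mathbf Q\mathbf W_T\rangle=p^2R+\mathbb E\langle\boldsymbol\Delta,\mathbf Q\boldsymbol\Delta\rangle\le p^2R+(1+\beta)p(1-p)R=p\big(1+\beta(1-p)\big)R.$$

For any scalar $b$, substituting $b\mathbf W_T$ in the maximization (2) gives

$$\mathbb E\,R_j(T)\ge\big(2b-b^2(1+\beta(1-p))\big)pR.$$

Take $b=1/(1+\beta(1-p))$. ∎

*Proof of Theorem 2.* For any pair $(j',k')$ and $t\in[0,1]$, the probability that it requests $i$ and has $t_{j'k'}<t$ is

$$\int_0^t\delta_{ij'}e^{-\delta_{ij'}y}\,dy=1-e^{-\delta_{ij'}t}.$$

Fix $(j,k)$ and condition on $S_{jk}=S$ and $t_{jk}=t$. A variable $i\in S$ enters $G_{jk}$ when $(j,k)$ requests it, no earlier pair of pass $k$ does, and no pair of an earlier pass does. By independence, this has probability

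$$e^{-\delta_{ij}t}\prod_{j'\ne j}e^{-\delta_{ij'}t}\prod_{k'<k}\prod_{j'}e^{-\delta_{ij'}}=e^{-(k-1+t)\sum_{j'}\delta_{ij'}}\ge e^{-(k-1+t)}.$$

Apply Lemma 2 with $p=e^{-(k-1+t)}$, average over $S$ and $t$, and sum over $j$ and $k$:

$$\mathbb E\sum_{j,k}R_j(G_{jk})\ge\int_0^c\frac{e^{-y}\,dy}{1+\beta(1-e^{-y})}\ \sum_{j,S}x_{jS}R_j(S)\ge\rho_c(\beta)R^*.$$

For constant $g$, program (6) has polynomially many rational coefficients, each computable from (2), so it is solved in polynomial time. The random choices can be simulated with polynomially many bits to total variation distance $\varepsilon/c$. Each pass is feasible for (1), so the total gain never exceeds $cR^*$. The simulation therefore loses at most $\varepsilon R^*$. ∎

## Appendix D: Proof of Corollary 1

*Upper bounds.* Suppose some $\alpha>\rho(\beta)$ is attainable. Choose $\varepsilon>0$ such that $\rho(\beta)+\varepsilon$ is rational and $\rho(\beta)+2\varepsilon\le\alpha$. Run the algorithm on the instances of Theorem 1, and accept if its gain is at least $(\rho(\beta)+\varepsilon)V$.

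In case (b) this never accepts. In case (a) the gain is at most $R^*$ and has mean at least $\alpha R^*$, so it accepts with probability at least $\varepsilon$. Hence NP = RP. Since (b) covers any number of clusters, the argument also applies after resetting $K$ to $P$.

*Lower bound in (i).* Theorem 2 with $c=1$ and Section II-B give

$$\alpha^*(\beta)\ge\max\{\rho_1(\beta),\,1/(1+\beta)\}.$$

Put $b=1-1/e$. Since $1+b\beta\ge b(1+\beta)$, we have $\rho(\beta)-\rho_1(\beta)\le\ln(1/b)/\beta<0.46/\beta$.

Now put $y=\ln(1+\beta)$. The quotient of $1/(1+\beta)$ by $\rho(\beta)$ is $(1-e^{-y})/y$, which decreases and exceeds $0.72$ at $\beta=1$. The quotient $\rho_1(\beta)/\rho(\beta)$ is $\ln(1-b+be^y)/y$. It increases, because its numerator is convex and vanishes at zero, and it exceeds $0.70$ at $\beta=1$. Hence $\alpha^*(\beta)\ge0.7\rho(\beta)$ for all $\beta$.

*Lower bound in (ii).* At most $P$ of the sets $G_{jk}$ are nonempty. When $K=P$ and the clusters are identical, the output is therefore feasible for every $c$. Finally, $\rho_c(\beta)\to\rho(\beta)$ as $c\to\infty$. ∎
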